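\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\env}{\operatorname{env}}

\title{Multiscale accelerated forward-backward method with sharp $o(1/k)$ rate and strong convergence for nonsmooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization, over a closed convex set, of the sum of a convex function accessed through a smoothing function and a convex function with a computable proximal operator. The smoothing accelerated proximal gradient (SAPG) algorithm of Bian and Wu has convergent iterates and objective error $\Delta_k=o(\ln^{\sigma}k/k)$, where $\sigma\in(\frac12,1]$. Under the same assumptions we construct a multiscale SAPG (MSAPG) algorithm with $\Delta_k=o(1/k)$. More precisely, $\sum_k k^{p-1}\Delta_k^p$ has an explicit dimension-free bound for every $p>2$. In any Hilbert space, the iterates converge strongly to the solution nearest to the initial point. No problem constant has to be known. An inexact version keeps all these properties under gradient errors of order $1/k$. Finally, we show that the rate is sharp: in infinite dimension, no deterministic first-order method makes the above series converge on all problems for any $p\in(0,2]$, or attains any prescribed rate faster than $1/k$.
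\end{abstract}

\section{Introduction}\label{sec1}
Many models in regression, imaging and exact penalization take the form
\begin{equation}\label{ob}
\min_{x\in\X}\quad f(x):=c(x)+g(x).
\end{equation}
Here $\X$ is a nonempty closed convex subset of a real Hilbert space $\Hs$, the function $c:\Hs\to\mathbb{R}$ is convex and continuous on $\X$, and $g:\Hs\to\mathbb{R}\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We suppose that the optimal value $f^*$ is finite and attained, and that
\[
\prox_{\vartheta g}(y):=\arg\min_{x\in\X}\Big\{\vartheta g(x)+\frac12\|x-y\|^2\Big\},\qquad\vartheta>0,
\]
is easy to compute. Neither differentiability of $c$ nor a computable proximal operator of $c$ is assumed.

When $\nabla c$ exists and is Lipschitz continuous, Attouch and Peypouquet \cite{AP} showed that an accelerated forward-backward method improves the classical rate $O(1/k^2)$ to $o(1/k^2)$, and its iterates converge weakly. For nonsmooth $c$, Nesterov \cite{Nes05} applied acceleration to a fixed smooth approximation and reached accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. Beck and Teboulle \cite{BT12} extended this to general smoothable functions. Repeating such a method with doubling horizons gives the rate $O(1/k)$, but this argument says nothing about convergence of the iterates.

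Several methods decrease the smoothing parameter during a single run. Tran-Dinh \cite{TD} and Bo\c{t} and B\"ohm \cite{BB} obtained $O(1/k)$ for Nesterov's smoothing and for the Moreau envelope, respectively. Jalilzadeh et al.\ \cite{JSBG} report $O(1/k)$ for smoothable functions, and convergence of the iterates for a different choice of parameters. The work closest to ours is that of Bian and Wu \cite{BW}. For the general smoothing functions of \cite{BC} in finite dimension, their SAPG algorithm uses a smoothing parameter of order $1/(k\ln^\sigma k)$ with a chosen $\sigma\in(\frac12,1]$. They proved \cite[Theorems 3.1 and 3.2]{BW} that its iterates converge to a solution and that
\begin{equation}\label{BWrate}
f(x^k)-f^*=o\Big(\frac{\ln^\sigma k}{k}\Big),\qquad\liminf_{k\to\infty}\,k\ln^{1-\sigma}k\,\big(f(x^k)-f^*\big)=0 .
\end{equation}

More is known when \eqref{ob} has an explicit primal-dual structure with computable proximal operators. In that case Tran-Dinh and Zhu \cite{TZ} proved the rate $O(1/k)$ together with $\liminf_k k\sqrt{\ln k}\,(f(x^k)-f^*)=0$. The splitting methods of \cite{BN,BNZ} have $o(1/k)$ residuals and weakly convergent iterates. These methods do not apply when only values and gradients of a smoothing function are available.

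Two questions therefore remain for general smoothing functions. Is the rate $o(1/k)$ attainable, together with convergence of the iterates? If so, how far below $1/k$ can the error be pushed on each fixed problem? To our knowledge, neither has been answered. We obtain the following results.
\begin{itemize}
\item The MSAPG algorithm satisfies an explicit $O(1/k)$ bound, the rate $o(1/k)$, and
\begin{equation}\label{series}
\sum_{k=1}^\infty k^{p-1}\big(f(x^k)-f^*\big)^p<\infty
\end{equation}
for every $p>2$ (Theorem \ref{thm1}). In particular, a single run satisfies \eqref{BWrate} for all $\sigma\in(\frac12,1]$.
\item Its iterates converge strongly to the solution nearest to $x^0$ (Theorem \ref{thm2}). Both theorems persist under nonsummable gradient errors of order $1/k$ (Theorem \ref{thm3}).
\item No deterministic first-order method guarantees \eqref{series} in $\ell^2$ for any $p\in(0,2]$, and $o(1/k)$ cannot be replaced by any fixed faster rate (Theorem \ref{thm4}).
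\end{itemize}

The MSAPG algorithm differs from the SAPG algorithm by more than a choice of parameters, and it is assembled from known devices. Its accelerated step has the form of Auslander and Teboulle \cite{AT} and Tseng \cite{Tseng}. We add a vanishing attraction to $x^0$, as in Halpern's iteration \cite{Hal}, dual averaging \cite{Nes09} and inertial methods with Tikhonov regularization \cite{AHN,AL}. Several copies with different scales are run together, as in the restart schemes of \cite{ACN,RG}, and they share the iterations geometrically, as in Levin's universal search \cite{Levin}. The output is updated by a test on objective values, as in monotone FISTA \cite{BT09}. The main new estimate is Proposition \ref{prop2}, a summability bound that is uniform over all scales. The lower bound starts from the resisting oracle of Nemirovski and Yudin \cite{NY} and its smoothed version by Guzm\'an and Nemirovski \cite{GN}. To reach the endpoint $p=2$, we add a bisection that hides the useful smoothing scale from the method.

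Section \ref{sec2} recalls smoothing functions and proves an auxiliary lemma. Section \ref{sec3} presents the algorithm, its convergence analysis and its stability. Section \ref{sec4} proves the lower bounds.

\paragraph{Notations:} The inner product and norm of $\Hs$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $t_+:=\max\{t,0\}$. We put $D:=\X\cap\operatorname{dom}g$ and $\Delta(x):=f(x)-f^*$. Given the initial point $x^0\in\X$, we denote by $x^*$ its projection onto the closed convex set $\arg\min_\X f$, and we put $R:=\|x^*-x^0\|$.

\section{Preliminary results and examples}\label{sec2}
We use the same class of smoothing functions as \cite{BW}, stated in $\Hs$. Gradients are always taken in the first argument.

\begin{definition}[\cite{BC,BW}]\label{def1}
A function $\tilde c:\Hs\times(0,\infty)\to\mathbb{R}$ is a \emph{smoothing function} of $c$, with constants $\kappa,L>0$, if the following hold for all $\mu,\mu'>0$:
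\begin{itemize}
\item[(i)] $\tilde c(\cdot,\mu)$ is continuously differentiable;
\item[(ii)] $\tilde c(z,\nu)\to c(x)$ as $z\to x$ and $\nu\downarrow0$, for every $x\in\Hs$;
\item[(iii)] for $x\in\X$, every limit of $\nabla\tilde c(z,\nu)$ as $z\to x$ and $\nu\downarrow0$ lies in $\partial c(x)$;
\item[(iv)] $\tilde c(\cdot,\mu)$ is convex on $\X$;
\item[(v)] $|\tilde c(x,\mu)-\tilde c(x,\mu')|\le\kappa|\mu-\mu'|$ for every $x\in\X$;
\item[(vi)] $\nabla\tilde c(\cdot,\mu)$ is $L/\mu$-Lipschitz continuous on $\X$.
\end{itemize}
\end{definition}

Our convergence proofs do not use (iii). Letting $\mu'\downarrow0$ in (v) gives
\begin{equation}\label{unif}
|\tilde c(x,\mu)-c(x)|\le\kappa\mu,\qquad x\in\X,\ \mu>0 .
\end{equation}

\begin{example}\label{ex1}
Let $h:\Hs\to\mathbb{R}$ be convex and $1$-Lipschitz. Its Moreau envelope is
\[
\env_\nu h(y):=\min_{x\in\Hs}\Big\{h(x)+\frac1{2\nu}\|x-y\|^2\Big\},\qquad\nu>0 .
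\]
This function is convex, has a $1/\nu$-Lipschitz gradient, and satisfies $h-\nu/2\le\env_\nu h\le h$. If $z$ is the minimizer above, then $\nabla\env_\nu h(y)=(y-z)/\nu\in\partial h(z)$; see \cite{BaC}. We use these facts in Section \ref{sec4}.
\end{example}

\begin{example}
Definition \ref{def1} also covers nested constructions, which involve no proximal operator. For $c(x)=\max_{1\le i\le r}\|B_ix-b_i\|$, one may take
\[
\tilde c(x,\mu)=\mu\ln\sum_{i=1}^r\exp\Big(\mu^{-1}\sqrt{\|B_ix-b_i\|^2+\mu^2}\Big),
\]
with $\kappa=1+\ln r$ and $L=2\max_i\|B_i\|^2$. Further examples are given in \cite{BT12,BW}.
\end{example}

Our analysis compares the algorithm with the optimal value of the Tikhonov regularized problem,
\begin{equation}\label{M}
M(t):=\inf_{u\in D}\big\{t\Delta(u)+\|u-x^0\|^2\big\},\qquad t>0 .
\end{equation}
The following facts are standard.

\begin{lemma}\label{lem0}
\begin{itemize}
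\item[\rm(i)] If $u^k\in D$, $\Delta(u^k)\to0$ and $\limsup_k\|u^k-x^0\|\le R$, then $u^k\to x^*$ strongly.
\item[\rm(ii)] $M$ is nondecreasing, $0\le M\le R^2$, and $M(t)\to R^2$ as $t\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i). The sequence is bounded. By weak lower semicontinuity, each weak cluster point is a solution within distance $R$ of $x^0$, so it equals $x^*$. Hence $u^k-x^0$ converges weakly to $x^*-x^0$. Since $\limsup_k\|u^k-x^0\|\le\|x^*-x^0\|$, the convergence is strong.

(ii). Monotonicity and nonnegativity are clear, and $u=x^*$ gives $M\le R^2$. Choose $u^k\in D$ with $k\Delta(u^k)+\|u^k-x^0\|^2\le M(k)+1/k$. Part (i) gives $\|u^k-x^0\|\to R$, and thus $M(k)\to R^2$.
\end{proof}

\section{MSAPG algorithm and convergence analysis}\label{sec3}
Throughout this section, $\tilde c$ is a smoothing function of $c$ with constants $\kappa$ and $L$.

\subsection{MSAPG algorithm}
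The algorithm interleaves accelerated sequences indexed by a \emph{level} $m=0,1,2,\dots$. Every integer $k\ge1$ has a unique representation $k=2^m(2n-1)$ with $m\ge0$ and $n\ge1$. Iteration $k$ performs the $n$th step of level $m$.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: Multiscale Smoothing Accelerated Proximal Gradient (MSAPG)}
\smallskip\hrule
\begin{description}
\item[Input:] $x^0\in\X$, $s_0>0$ and $L_0>0$. For all $m\ge0$ let $s_m=2^{-m^2}s_0$ and $w_m^0=z_m^0=x^0$. Set $F_0=+\infty$ and $k=1$.
\item[Step 1:] Write $k=2^m(2n-1)$. Set $L_k=L_{k-1}$, $\theta_n=\frac2{n+1}$, $\vartheta_k=\frac{ns_m}{n+2}$ and
\[
y^k=(1-\theta_n)w_m^{n-1}+\theta_nz_m^{n-1}.
\]
\item[Step 2:] Set $\mu_k=L_ks_m\theta_n$ and compute
\begin{align}
z_m^n&=\prox_{\vartheta_kg}\Big(\frac{nz_m^{n-1}+2x^0}{n+2}-\vartheta_k\nabla\tilde c(y^k,\mu_k)\Big),\label{zstep}\\
w_m^n&=(1-\theta_n)w_m^{n-1}+\theta_nz_m^n.\label{wstep}
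\end{align}
\item[Step 3:] If the inequality
\begin{equation}\label{test}
\tilde c(w_m^n,\mu_k)\le\tilde c(y^k,\mu_k)+\langle\nabla\tilde c(y^k,\mu_k),w_m^n-y^k\rangle+\frac{L_k}{2\mu_k}\|w_m^n-y^k\|^2
\end{equation}
fails, double $L_k$ and go back to Step 2.
\item[Step 4:] If $n\ge4^{m^2}$ and $f(w_m^n)+\mu_k<F_{k-1}$, set $x^k=w_m^n$ and $F_k=f(w_m^n)+\mu_k$. Otherwise set $x^k=x^{k-1}$ and $F_k=F_{k-1}$. Replace $k$ by $k+1$ and go to Step 1.
\end{description}
\hrule\medskip

\begin{remark}
The quantities $\kappa$, $L$, $R$ and $f^*$ are not inputs. Apart from finitely many backtracking steps, an iteration uses one gradient, one proximal step and two values of $\tilde c$, as in the SAPG algorithm. The additional costs are at most one value of $f$ per iteration and the storage of two vectors for each of the $1+\lfloor\log_2k\rfloor$ levels started so far.
\end{remark}

\subsection{Some basic estimations}
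We use the constants
\begin{equation}\label{const}
\bar L:=\max\{L_0,2L\},\qquad\Gamma:=5\kappa\bar L,\qquad\Lambda:=2\Gamma+\bar L .
\end{equation}

\begin{lemma}\label{lem1}
Every iteration of the MSAPG algorithm terminates. The sequence $\{L_k\}$ is nondecreasing and lies in $[L_0,\bar L]$. Moreover, $y^k\in\X$ and $x^k,z_m^n,w_m^n\in D$ for all $k,n\ge1$ and $m\ge0$.
\end{lemma}
\begin{proof}
The proximal operator takes values in the convex set $D$, and $\theta_1=1$. By induction, $y^k\in\X$ and $z_m^n,w_m^n\in D$, also for rejected trial points. By Definition \ref{def1}-(vi), \eqref{test} therefore holds as soon as $L_k\ge L$. So $L_k$ is doubled only when $L_k<L$, which gives termination and $L_k\le\bar L$. Finally, Step 4 accepts $w_0^1$ at $k=1$, so $x^k\in D$ for all $k\ge1$.
\end{proof}

The algorithm commutes with translations, so in the rest of Section \ref{sec3} we take $x^0=0$. In this subsection we fix a level $m$ and write
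\[
s=s_m,\quad z_n=z_m^n,\quad w_n=w_m^n,\quad k_n=2^m(2n-1),\quad\hat L_n=L_{k_n},\quad\hat\mu_n=\mu_{k_n}=\frac{2s\hat L_n}{n+1}.
\]
Put $f_n:=\tilde c(\cdot,\hat\mu_n)+g$. For $u\in D$, define the energy by $\mathcal{E}_0:=\|u\|^2$ and
\[
\mathcal{E}_n:=sn(n+1)\big(f_n(w_n)-f(u)\big)+(n+1)\|u-z_n\|^2,\qquad n\ge1 .
\]
Below, terms with the factor $n-1$ are omitted when $n=1$.

\begin{lemma}\label{lem2}
For all $u\in D$ and $n\ge1$,
\begin{equation}\label{onestep}
\mathcal{E}_n+\|u-z_n\|^2+2\|z_n\|^2\le\mathcal{E}_{n-1}+2\|u\|^2+\kappa s\big(2n\hat\mu_n+n(n-1)|\hat\mu_n-\hat\mu_{n-1}|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $y=y^{k_n}$ and $\ell(x):=\tilde c(y,\hat\mu_n)+\langle\nabla\tilde c(y,\hat\mu_n),x-y\rangle+g(x)$. The function $\ell$ is convex, and $\ell\le f_n$ on $\X$. By \eqref{zstep}, $z_n$ minimizes
\[
Q(x):=2sn\,\ell(x)+n\|x-z_{n-1}\|^2+2\|x\|^2
\]
over $\X$. Since $Q$ is strongly convex with modulus $2(n+2)$,
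\begin{equation}\label{three}
Q(z_n)+(n+2)\|u-z_n\|^2\le Q(u)\le2snf_n(u)+n\|u-z_{n-1}\|^2+2\|u\|^2 .
\end{equation}
We have $w_n-y=\theta_n(z_n-z_{n-1})$ and $\hat L_n/\hat\mu_n=1/(s\theta_n)$. Thus \eqref{test} and the convexity of $\ell$ give
\[
f_n(w_n)\le(1-\theta_n)f_n(w_{n-1})+\theta_n\ell(z_n)+\frac{\theta_n}{2s}\|z_n-z_{n-1}\|^2 .
\]
After multiplication by $sn(n+1)$, this reads
\[
sn(n+1)f_n(w_n)\le sn(n-1)f_n(w_{n-1})+Q(z_n)-2\|z_n\|^2 .
\]
Insert \eqref{three} and subtract $sn(n+1)f(u)=sn(n-1)f(u)+2snf(u)$. By \eqref{unif} and Definition \ref{def1}-(v), we have $f_n(u)\le f(u)+\kappa\hat\mu_n$ and, for $n\ge2$, $f_n(w_{n-1})\le f_{n-1}(w_{n-1})+\kappa|\hat\mu_n-\hat\mu_{n-1}|$. This yields \eqref{onestep}.
\end{proof}

When we sum \eqref{onestep}, we keep the terms $2\|z_n\|^2$. They will cancel the contribution of the initial distance.

\begin{proposition}\label{prop1}
For all $n\ge1$,
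\begin{equation}\label{key}
\frac{sn}2\Delta(w_n)+\frac12\|w_n\|^2+\frac1{2(n+1)}\sum_{i=1}^{n-1}\|w_i\|^2\le M\Big(\frac{sn}2\Big)+\Gamma s^2 .
\end{equation}
In particular,
\begin{equation}\label{basic}
\Delta(w_n)\le\frac{2(R^2+\Gamma s^2)}{sn}.
\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{lem1}, $2i\hat\mu_i\le4s\bar L$ for $i\ge1$. For $2\le i\le n$,
\[
i(i-1)|\hat\mu_i-\hat\mu_{i-1}|=2si(i-1)\Big|\frac{\hat L_i-\hat L_{i-1}}{i+1}-\frac{\hat L_{i-1}}{i(i+1)}\Big|\le2sn(\hat L_i-\hat L_{i-1})+2s\bar L .
\]
Summing \eqref{onestep} over the first $n$ steps therefore gives
\begin{equation}\label{summed}
\mathcal{E}_n+2\sum_{i=1}^n\|z_i\|^2\le(2n+1)\|u\|^2+8\kappa\bar Ls^2n .
\end{equation}
By \eqref{unif},
\[
\mathcal{E}_n\ge sn(n+1)\big(\Delta(w_n)-\Delta(u)\big)-2\kappa\bar Ls^2n .
\]
By \eqref{wstep} and convexity, $2\|z_i\|^2\ge(i+1)\|w_i\|^2-(i-1)\|w_{i-1}\|^2$, so that
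\[
2\sum_{i=1}^n\|z_i\|^2\ge(n+1)\|w_n\|^2+\sum_{i=1}^{n-1}\|w_i\|^2 .
\]
Substitute the last two displays into \eqref{summed} and divide by $2(n+1)$. This bounds the left side of \eqref{key} by $\frac{sn}2\Delta(u)+\|u\|^2+\Gamma s^2$. Taking the infimum over $u\in D$ proves \eqref{key}, and \eqref{basic} follows from $M\le R^2$.
\end{proof}

The bound \eqref{basic} deteriorates as $s\to0$. The next result shows that its term $R^2$ is needed only rarely, with a constant that does not depend on the level.

\begin{proposition}\label{prop2}
The numbers $\psi_{m,n}:=\big(\frac{s_mn}2\Delta(w_m^n)-2\Gamma s_m^2\big)_+$ satisfy
\begin{equation}\label{sumpsi}
\sum_{n=1}^\infty\frac{\psi_{m,n}}n\le4R^2\qquad\text{for every }m\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
Write $\varphi_n=\frac{sn}2\Delta(w_n)$, $\psi_n=\psi_{m,n}$ and $M_n=M(sn/4)$ for $n\ge1$. Taking $u=w_i$ in \eqref{M} gives $\|w_i\|^2\ge M_i-\varphi_i/2$. Hence \eqref{key} implies
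\[
\varphi_n\le d_n+\frac{\varphi_n}4+\frac1{4(n+1)}\sum_{i=1}^{n-1}\varphi_i+\Gamma s^2,\qquad
d_n:=M_{2n}-\frac{M_n}2-\frac1{2(n+1)}\sum_{i=1}^{n-1}M_i .
\]
Note that $d_n\ge0$, because $\{M_i\}$ is nonnegative and nondecreasing. Use $\varphi_i\le\psi_i+2\Gamma s^2$ on the right side, subtract $2\Gamma s^2$, and take positive parts. This gives
\[
\psi_n\le d_n+\frac{\psi_n}4+\frac1{4(n+1)}\sum_{i=1}^{n-1}\psi_i .
\]
Divide by $n$ and sum over $n\le N$. Since $\sum_{n>i}\frac1{n(n+1)}\le\frac1i$, we obtain
\begin{equation}\label{hardy}
\frac12\sum_{n=1}^N\frac{\psi_n}n\le\sum_{n=1}^\infty\frac{d_n}n .
\end{equation}

To bound the right side, let $\delta_1=M_1$ and $\delta_j=M_j-M_{j-1}$ for $j\ge2$. Then $\delta_j\ge0$, $\sum_j\delta_j\le R^2$, and $M_i=\sum_{j\le i}\delta_j$. Collecting the coefficient of each $\delta_j$ in $d_n$ gives
\[
d_n=\sum_{n<j\le2n}\delta_j+\sum_{j\le n}\frac{j+1}{2(n+1)}\,\delta_j .
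\]
Therefore
\[
\sum_{n=1}^\infty\frac{d_n}n=\sum_{j=1}^\infty\delta_j\Big(\sum_{j/2\le n<j}\frac1n+\frac{j+1}{2j}\Big)\le2R^2,
\]
where we used that the inner sum has $\lfloor j/2\rfloor$ terms, each at most $2/j$. Letting $N\to\infty$ in \eqref{hardy} proves \eqref{sumpsi}.
\end{proof}

\subsection{Convergence rate for the objective values}
We now combine the levels.

\begin{theorem}\label{thm1}
Let $\{x^k\}$ be generated by the MSAPG algorithm, and put $\rho:=R^2/(\Lambda s_0^2)$.
\begin{itemize}
\item[\rm(i)] For all $k\ge1$,
\[
f(x^k)-f^*\le\frac4k\Big(\frac{R^2}{s_0}+\Lambda s_0\Big).
\]
\item[\rm(ii)] For every $p>2$,
\[
\sum_{k=1}^\infty k^{p-1}\big(f(x^k)-f^*\big)^p\le(1+8\rho)(\Lambda s_0)^p\big((4+4\rho)^p+C_p\big),
\]
where $C_p:=12^p\sum_{m=0}^\infty2^{p(m-m^2)+2(m+1)^2}<\infty$.
\item[\rm(iii)] $\lim_{k\to\infty}k\big(f(x^k)-f^*\big)=0$. Moreover, $\liminf_{k\to\infty}k\ln^{1-\sigma}k\,\big(f(x^k)-f^*\big)=0$ for every $\sigma>\frac12$.
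\end{itemize}
\end{theorem}
\begin{proof}
Let $V_k:=F_k-f^*$. By Step 4, $\{V_k\}$ is positive and nonincreasing, and $\Delta(x^k)\le V_k$. We prove all three statements with $V_k$ in place of $f(x^k)-f^*$. Step 4 and Lemma \ref{lem1} also give
\begin{equation}\label{V}
V_k\le\Delta(w_m^n)+\frac{2\bar Ls_m}n\qquad\text{whenever }n\ge4^{m^2}\text{ and }k\ge2^m(2n-1).
\end{equation}

(i). Take $m=0$ and $n=\lceil k/2\rceil$ in \eqref{V}. With \eqref{basic}, this gives
\begin{equation}\label{V0}
kV_k\le4\Big(\frac{R^2}{s_0}+(\Gamma+\bar L)s_0\Big)\le4\Big(\frac{R^2}{s_0}+\Lambda s_0\Big)=(4+4\rho)\Lambda s_0 .
\end{equation}

(ii). Put $\tau_m:=12\Lambda2^ms_m=12\Lambda s_02^{m-m^2}$. We claim that
\begin{equation}\label{weak}
\sum_{k:\ kV_k>\tau_m}\frac1k\le(1+8\rho)\,4^{m^2},\qquad m\ge0 .
\end{equation}
Fix $m$, and for $n\ge4^{m^2}$ consider the blocks
\[
I_n:=\{k:\ 2^m(2n-1)\le k<2^m(2n+1)\}.
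\]
Every index outside these blocks is smaller than $2^{2m^2+m+1}$. Such indices contribute at most $2m^2+m+1\le4^{m^2}$ to the sum in \eqref{weak}. If $k\in I_n$, then $k\le3\cdot2^mn$, and \eqref{V} gives
\[
kV_k\le3\cdot2^mn\cdot\frac2{s_mn}\big(\psi_{m,n}+\Lambda s_m^2\big)=\frac{\tau_m}2\Big(1+\frac{\psi_{m,n}}{\Lambda s_m^2}\Big).
\]
So $I_n$ can contribute only if $\psi_{m,n}>\Lambda s_m^2$. Since $\sum_{k\in I_n}1/k\le2/n$, Proposition \ref{prop2} bounds the total contribution of the blocks by
\[
\sum_{n=1}^\infty\frac2n\cdot\frac{\psi_{m,n}}{\Lambda s_m^2}\le\frac{8R^2}{\Lambda s_m^2}=8\rho\,4^{m^2}.
\]
This proves \eqref{weak}.

The sequence $\{\tau_m\}$ is nonincreasing and tends to $0$. Hence each $k$ satisfies either $kV_k>\tau_0$, or $\tau_{m+1}<kV_k\le\tau_m$ for some $m$. By \eqref{V0} and \eqref{weak},
\[
\sum_{k=1}^\infty\frac{(kV_k)^p}k\le(1+8\rho)\Big(\big((4+4\rho)\Lambda s_0\big)^p+\sum_{m=0}^\infty\tau_m^p\,4^{(m+1)^2}\Big),
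\]
which is the asserted bound. The exponent in the series $C_p$ is $-(p-2)m^2+O(m)$, so $C_p<\infty$ for $p>2$.

(iii). By monotonicity of $\{V_k\}$ and part (ii) with $p=3$,
\[
\Big(\frac{kV_k}2\Big)^3\le\sum_{k/2<i\le k}i^2V_i^3\longrightarrow0 .
\]
Thus
\begin{equation}\label{littleo}
\lim_{k\to\infty}kV_k=0,
\end{equation}
which also settles the second claim for $\sigma\ge1$. For $\sigma\in(\frac12,1)$, take $p=1/(1-\sigma)>2$. If the lower limit were positive, then $k^{p-1}V_k^p$ would eventually exceed a positive multiple of $1/(k\ln k)$. This contradicts (ii).
\end{proof}

\subsection{Sequential convergence}
The two special features of Step 4 are used here. The term $\mu_k$ in the test forces the accepted level to tend to infinity. The condition $n\ge4^{m^2}$ ensures that this level has run long enough.

\begin{theorem}[Strong convergence]\label{thm2}
The sequence $\{x^k\}$ generated by the MSAPG algorithm converges strongly to $x^*$, the solution of \eqref{ob} nearest to $x^0$.
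\end{theorem}
\begin{proof}
Let $m=m(k)$ and $n=n(k)$ be the indices of the last point accepted up to iteration $k$. Then $x^k=w_m^n$, $4^{m^2}\le n\le k$, and
\[
V_k\ge\frac{2L_0s_m}{n+1}\ge\frac{L_0s_m}k .
\]
By \eqref{littleo}, $s_m\to0$ as $k\to\infty$. Consequently $m\to\infty$, $n\to\infty$, and $s_mn\ge2^{m^2}s_0\to\infty$.

Fix $t>0$ and $\delta\in(0,1)$. For $\delta n\le i<n$, \eqref{M} and \eqref{basic} give
\[
\|w_m^i\|^2\ge M(t)-t\Delta(w_m^i)\ge M(t)-\frac{2t(R^2+\Gamma s_0^2)}{\delta s_mn}.
\]
The last term tends to $0$, and the number of such $i$ is $(1-\delta+o(1))(n+1)$. Hence
\[
\liminf_{k\to\infty}\frac1{n+1}\sum_{i=1}^{n-1}\|w_m^i\|^2\ge(1-\delta)M(t).
\]
Now \eqref{key}, $M\le R^2$ and $s_m\to0$ yield
\[
\limsup_{k\to\infty}\|x^k\|^2\le2R^2-(1-\delta)M(t).
\]
Let $\delta\downarrow0$ and $t\to\infty$. Lemma \ref{lem0}-(ii) gives $\limsup_k\|x^k\|\le R$. Since $\Delta(x^k)\to0$ and $x^0=0$, Lemma \ref{lem0}-(i) completes the proof.
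\end{proof}

\subsection{Stability}
We next allow errors in the gradients. As in the inexact algorithm of \cite{BW}, the constant $L$ is now assumed to be known. The \emph{inexact MSAPG algorithm} is Algorithm 1 with $L_k=L$ for all $k\ge0$, with Step 3 removed, and with $\nabla\tilde c(y^k,\mu_k)+\epsilon_k$ in place of $\nabla\tilde c(y^k,\mu_k)$ in \eqref{zstep}. The vectors $\epsilon_k\in\Hs$ are unknown. The values of $f$ in Step 4 remain exact.

\begin{theorem}\label{thm3}
Suppose that
\begin{equation}\label{err}
B:=\sup_{K\ge1}\frac1K\sum_{k=1}^Kk^2\|\epsilon_k\|^2<\infty .
\end{equation}
Then Theorems \ref{thm1} and \ref{thm2} hold for the inexact MSAPG algorithm, with $\bar L=L$, $\Gamma=5\kappa L+B$ and $\Lambda=2\Gamma+L$ in place of \eqref{const}.
\end{theorem}
\begin{proof}
The inclusions in Lemma \ref{lem1} are unchanged, and \eqref{test} holds with the exact gradient because $L_k=L$. Fix a level $m$. In the proof of Lemma \ref{lem2}, $z_n$ now minimizes $Q(x)+2sn\langle\epsilon_{k_n},x\rangle$. So the right sides of \eqref{three} and \eqref{onestep} gain the term
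\[
2sn\langle\epsilon_{k_n},u-z_n\rangle\le\|u-z_n\|^2+s^2n^2\|\epsilon_{k_n}\|^2 .
\]
The first summand cancels the term $\|u-z_n\|^2$ on the left side of \eqref{onestep}, which was discarded in \eqref{summed}. Since $2^mi\le k_i\le2^{m+1}i$, condition \eqref{err} gives
\[
\sum_{i=1}^ni^2\|\epsilon_{k_i}\|^2\le4^{-m}\sum_{k=1}^{k_n}k^2\|\epsilon_k\|^2\le2Bn .
\]
Thus \eqref{summed} holds with $2Bs^2n$ added to its right side, and Proposition \ref{prop1} holds with $\Gamma=5\kappa L+B$. The proofs of Proposition \ref{prop2} and Theorems \ref{thm1} and \ref{thm2} use \eqref{zstep} only through Lemma \ref{lem1} and Proposition \ref{prop1}. They therefore apply without change.
\end{proof}

\begin{remark}
The error condition in \cite[Theorem 3.3]{BW} is equivalent to $\sum_{k\ge2}\|\epsilon_k\|/\ln^\sigma k<\infty$. It excludes $\|\epsilon_k\|=1/k$, which \eqref{err} allows. On the other hand, it admits some sparse sequences of larger errors that \eqref{err} excludes.
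\end{remark}

\section{Optimality of the convergence rate}\label{sec4}
In this section $\X=\Hs=\ell^2$, $g=0$ and $x^0=0$. An \emph{oracle call} at $(y,\mu)$ returns $\tilde c(y,\mu)$ and $\nabla\tilde c(y,\mu)$ if $\mu>0$, and returns $c(y)$ if $\mu=0$. A \emph{deterministic first-order method} makes a bounded number of calls in each iteration and then outputs $x^k$. Each call and each output is an arbitrary function of the earlier answers. No linear span condition is imposed, and the smoothing parameters may be chosen adaptively. On problems with a given $L$, the MSAPG algorithm is such a method.

\begin{theorem}\label{thm4}
Fix a deterministic first-order method. Each of the following statements holds for some convex $1$-Lipschitz function $c$ that has a minimizer of norm at most $8$, and some smoothing function of $c$ with $\kappa=9$ and $L=2$.
\begin{itemize}
\item[\rm(i)] $\sum_{k=1}^\infty k^{p-1}\Delta(x^k)^p=\infty$ for all $p\in(0,2]$.
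\item[\rm(ii)] $\limsup_{k\to\infty}k\Delta(x^k)/\omega_k=\infty$, where $\{\omega_k\}$ is any positive sequence tending to $0$ that is prescribed in advance.
\end{itemize}
\end{theorem}

The constants are absolute, so the method may be assumed to know them.

\subsection{Construction of the problems}
We shall construct smooth convex functions $c_j$, $j\in\mathbb{Z}$, put $\tilde c(\cdot,2^{-j})=c_j$, and extend $\tilde c$ affinely in $\mu$ on each interval $[2^{-j-1},2^{-j}]$. A \emph{query} $(y,j)$ at \emph{scale} $j\in\mathbb{Z}$ returns $c_j(y)$ and $\nabla c_j(y)$. A query $(y,\infty)$ returns $c(y)$, and we set $2^{-\infty}=0$. Two queries suffice to answer any oracle call. After adding redundant queries, we may assume that every iteration consists of exactly $N$ queries, where $N$ is a power of $2$, and that the last query of iteration $k$ is $(x^k,\infty)$.

An adversary answers the queries. It maintains a finite orthonormal list $v_1,v_2,\dots$ (initially empty), a real number $U$ (initially $0$), two integers $a<b$, and \emph{credits} $\pi_j\in[0,1]$ for $j\in\mathbb{Z}$. A scale $j$ is called
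\[
\text{\emph{coarse} if }j\le a,\qquad\text{\emph{open} if }a<j<b,\qquad\text{\emph{fine} if }b\le j\le\infty .
\]
Whenever a scale is not open, its credit is set to $0$. When a scale $j$ first becomes coarse, the adversary records the current value of $U$ as $\phi_j$. At any moment we write
\[
\beta_j:=U+\pi_j2^{-j},\qquad j\in\mathbb{Z}.
\]

The queries are grouped into rounds $r=1,2,\dots$. Let $a_0=0$. Round $r$ has positive integer parameters $A_r>a_{r-1}$, $T_r$ and $q_r$, which may depend on the earlier rounds. It consists of $K_r:=T_rq_r$ queries. At its start the adversary sets $a=A_r$ and $b=A_r+T_r2^{T_r}$, and gives credit $1$ to each open scale. A query $(y,j)$ is then treated as follows.
\begin{itemize}
\item[(a)] Extend the orthonormal list by $q_r$ vectors orthogonal to $y$ and to all earlier query points. For each new vector $v_i$, record $U_i:=U$ and $\beta_{il}:=\beta_l$ for all $l\in\mathbb{Z}$.
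\item[(b)] If $j=\infty$, return $\max_i\{\langle v_i,y\rangle+U_i\}$, the maximum being over the current list. Otherwise let $\hat h$ be the maximum of the functions $\langle v_i,\cdot\rangle+\beta_{ij}$ over the current list, together with the constant $\phi_j$ if $j$ is coarse. Return the value and gradient of $\env_{2^{-j}}\hat h$ at $y$.
\item[(c)] If $j$ is fine, decrease $U$ by $2^{-j}/q_r$. If $j$ is open, decrease $\pi_j$ by $1/q_r$. If this exhausts its credit, replace either $a$ or $b$ by $j$, choosing a replacement that leaves $b-a$ as large as possible.
\end{itemize}
At the end of the round, put $a_r:=a$ and $e_r:=2^{-a_r}$, and decrease $U$ by $e_r$. By construction,
\begin{equation}\label{er}
2^{-A_r-T_r2^{T_r}}\le e_r\le2^{-A_r},\qquad e_{r+1}\le e_r/2 .
\end{equation}

\begin{lemma}\label{lem3}
The number $U$ decreases to a finite limit $U_\infty$, and the following hold.
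\begin{itemize}
\item[\rm(i)] During round $r$, before its final decrease, $e_r\le U-U_\infty\le4e_r$.
\item[\rm(ii)] For each $j\in\mathbb{Z}$, $\phi_j$ is eventually recorded, and $\phi_j\le U_\infty+4\cdot2^{-j}$.
\item[\rm(iii)] For each $j\in\mathbb{Z}$, the value of $\beta_j$ just after step {\rm(c)} of a query is at least its value at every later query.
\end{itemize}
\end{lemma}
\begin{proof}
(i). Each replacement in round $r$ requires $q_r$ queries at one scale, which then ceases to be open. So there are at most $T_r$ replacements. Each leaves at least half of $b-a$, and hence $b-a\ge T_r$ at the end of the round. Since $b$ does not increase within a round, every fine query of round $r$ has $j\ge a_r+T_r$. Together these queries decrease $U$ by at most
\[
K_r\,2^{-a_r-T_r}/q_r=T_r2^{-T_r}e_r\le e_r .
\]
Thus round $r$ decreases $U$ by at most $2e_r$ in total, of which $e_r$ is subtracted at its end. Now \eqref{er} gives the existence of $U_\infty$ and (i).

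(ii). Since $a_r\to\infty$, the scale $j$ becomes coarse in some round $r$, possibly at its start. Then $j\le a_r$, and (i) gives $\phi_j-U_\infty\le4e_r\le4\cdot2^{-j}$.

(iii). Within a round, neither $U$ nor $\pi_j$ increases. Between rounds $r$ and $r+1$, $U$ decreases by $e_r$, and credit is given only to scales with $2^{-j}<e_r$.
\end{proof}

Using the complete infinite list, define
\begin{gather*}
c(x):=\sup_i\{\langle v_i,x\rangle+U_i\},\\
h_j(x):=\max\Big\{\phi_j,\ \sup_i\{\langle v_i,x\rangle+\beta_{ij}\}\Big\},\qquad c_j:=\env_{2^{-j}}h_j .
\end{gather*}
The functions $c$ and $h_j$ are finite, convex and $1$-Lipschitz.

\begin{proposition}\label{prop3}
The function $\tilde c$ obtained from the $c_j$ is a smoothing function of $c$ with $\kappa=9$ and $L=2$, and all answers of the adversary are correct for $c$ and the $c_j$. If
\begin{equation}\label{budget}
\sum_{r=1}^\infty\frac{(K_re_r)^2}{T_r}\le4,
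\end{equation}
then $c$ has a minimizer of norm at most $8$, and
\begin{equation}\label{gap}
\Delta(x^k)\ge e_r\qquad\text{whenever }1\le k\le K_r/N .
\end{equation}
\end{proposition}
\begin{proof}
\emph{The smoothing function.} Since $\langle v_i,x\rangle\to0$ for every $x$, we have $c\ge U_\infty$. Also $U_i\le\beta_{ij}\le U_i+2^{-j}$. With Lemma \ref{lem3}-(ii), this gives $c\le h_j\le c+4\cdot2^{-j}$. By Example \ref{ex1},
\[
-2^{-j-1}\le c_j-c\le4\cdot2^{-j},\qquad\text{and hence}\qquad|c_j-c_{j+1}|\le9\cdot2^{-j-1}.
\]
These bounds give items (ii) and (v) of Definition \ref{def1} with $\kappa=9$. For $\mu\in[2^{-j-1},2^{-j}]$, $\tilde c(\cdot,\mu)$ is a convex combination of $c_j$ and $c_{j+1}$. It is therefore convex, and its gradient is Lipschitz with constant $2^{j+1}\le2/\mu$. This gives (i), (iv) and (vi). Item (iii) follows by passing to the limit in the gradient inequality for $\tilde c(\cdot,\mu)$.

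\emph{The answers.} Consider a query $(y,\infty)$. The returned maximum is at least $U$, because the new vectors are orthogonal to $y$. Every later vector satisfies $\langle v_i,y\rangle+U_i=U_i\le U$. So the answer equals $c(y)$.

Now consider a query $(y,j)$ in round $r$ with $j\in\mathbb{Z}$. Let $z$ be the minimizer in the definition of $\env_{2^{-j}}\hat h(y)$, and let $\beta_j^+$ be the value of $\beta_j$ just after step (c). Since $2^j(y-z)\in\partial\hat h(z)$,
\begin{equation}\label{zrep}
z=y-2^{-j}\sum_i\lambda_iv_i,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le1,
\end{equation}
where the sums run over the current list. We claim that $\hat h(z)\ge\beta_j^+$. If $j$ is coarse when queried, then $\hat h(z)\ge\phi_j\ge U=\beta_j^+$. Otherwise, one of the $q_r$ new vectors has $\lambda_i\le1/q_r$. This vector is orthogonal to $y$, so step (c) gives
\[
\hat h(z)\ge\langle v_i,z\rangle+\beta_{ij}\ge\beta_{ij}-2^{-j}/q_r=\beta_j^+ .
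\]

By \eqref{zrep}, every later vector $v_i$ is orthogonal to $z$. Lemma \ref{lem3}-(iii) then gives $\langle v_i,z\rangle+\beta_{ij}\le\beta_j^+$ for these vectors. If $\phi_j$ was not included in $\hat h$, it is at most the value of $U$ after step (c), so $\phi_j\le\beta_j^+$ as well. Hence $h_j(z)=\hat h(z)$. Since $h_j\ge\hat h$ everywhere, $z$ is also the minimizer in the definition of $c_j(y)$. The returned value and gradient are thus $c_j(y)$ and $\nabla c_j(y)$. By induction on the queries, the run of the method on $(c,\tilde c)$ coincides with its run against the adversary.

\emph{The minimizer and the error.} Round $r$ creates $q_rK_r=K_r^2/T_r$ vectors. By Lemma \ref{lem3}-(i) and \eqref{budget},
\[
\sum_i(U_i-U_\infty)^2\le16\sum_{r=1}^\infty\frac{(K_re_r)^2}{T_r}\le64 .
\]
So $\bar x:=-\sum_i(U_i-U_\infty)v_i$ has norm at most $8$, and $c(\bar x)=U_\infty=\min c$. By step (a) and Lemma \ref{lem3}-(i), every point $y$ queried in the first $r$ rounds satisfies $c(y)\ge U_\infty+e_r$. These rounds contain at least $K_r$ queries, and $x^k$ is the point of query number $Nk$. This proves \eqref{gap}.
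\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
(i). Write $G_r:=(K_re_r)^2$ and choose recursively
\[
A_r=a_{r-1}+1,\qquad T_r=2^{\lfloor G_1+\dots+G_{r-1}\rfloor},\qquad q_r=2^{A_r}/T_r .
\]
Then $K_r=2^{A_r}$, and \eqref{er} gives $4^{-T_r2^{T_r}}\le G_r\le1$. By induction, $T_r\le2^{r-1}$ and $A_r\ge r$, so $q_r$ is indeed a positive integer.

We have $\sum_rG_r=\infty$. Otherwise $\{T_r\}$ would be bounded, so $\{G_r\}$ would be bounded away from $0$, a contradiction. For each integer $l\ge0$, the rounds with $T_r=2^l$ are consecutive, and their values $G_r$ add up to at most $2$. Hence $\sum_rG_r/T_r\le\sum_{l\ge0}2^{1-l}=4$, which is \eqref{budget}.

Since $K_{r+1}\ge2K_r$, the sets $J_r:=\{k:K_r/(2N)<k\le K_r/N\}$ are disjoint. When $K_r\ge2N$, we have $\sum_{k\in J_r}1/k\ge\frac12$. For such $r$ and $0<p\le2$, \eqref{gap} and $K_re_r\le1$ give
\[
\sum_{k\in J_r}\frac{\big(k\Delta(x^k)\big)^p}k\ge\frac12\Big(\frac{K_re_r}{2N}\Big)^p\ge\frac{G_r}{8N^2}.
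\]
Summing over $r$ proves (i).

(ii). Take $T_r=1$ and $q_r=K_r=2^{A_r-r}$, where $A_r>a_{r-1}$ is so large that $K_r\ge rN$ and $\omega_{K_r/N}\le4^{-r}$. By \eqref{er}, $2^{-r-2}\le K_re_r\le2^{-r}$, so \eqref{budget} holds. At $k=K_r/N$, \eqref{gap} gives
\[
\frac{k\Delta(x^k)}{\omega_k}\ge\frac{4^rK_re_r}N\ge\frac{2^{r-2}}N,
\]
which tends to infinity with $r$. \qed

\begin{remark}
Infinite dimension is essential in Theorem \ref{thm4}, because in a fixed finite dimension cutting-plane methods converge linearly, with constants that depend on the dimension. The bounds in Theorem \ref{thm1} depend on the problem only through $\kappa$, $L$ and $R$. The lower bound does not cover randomized methods, or methods that use additional structure of $c$.
\end{remark}

\section{Conclusions}
For problem \eqref{ob} with an arbitrary smoothing function in the sense of Definition \ref{def1}, the MSAPG algorithm improves the rate $o(\ln^\sigma k/k)$ of Bian and Wu to $o(1/k)$. Its iterates converge strongly to the solution nearest to the initial point, and both properties are stable under gradient errors of order $1/k$. Theorems \ref{thm1} and \ref{thm4} also determine the exact summability threshold: for $p>0$, a deterministic first-order method can guarantee $\sum_kk^{p-1}(f(x^k)-f^*)^p<\infty$ on all such problems in Hilbert space if and only if $p>2$. These results are theoretical, and we have not compared the algorithms numerically.

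\end{document}
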